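# Limits of sparse spectral clustering in the stochastic block model and the role of weak convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what the sparse spectral clustering models of Kume and Yamada recover when they are solved to global optimality. The graph is a stochastic block model with $N$ vertices, a fixed number $k$ of equal communities, and mean degree $\ln N\ll d\le N/2$. The signal strength $s$ is normalized so that plain spectral clustering has its threshold at $s=1$.

For $d=N^{o(1)}$ and $s<1$, the embedding is asymptotically uncorrelated with the communities for every $\ell_1$, MCP or SCAD penalty whose weak convexity modulus is $o(d^{-1/2})$, even if the penalty is tuned with the true labels. The only possible exception is a vanishing window of weights, where we bound the correlation by $O(1/k)$. A weaker obstruction holds for all $d=o(N)$ and fails for dense graphs.

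The scale $d^{-1/2}$ is sharp. A suitably tuned MCP with modulus $\gg d^{-1/2}$ gives positive correlation once $s^2>4\ln k/(k-1)$, and this bound is below $1$ for $k\ge11$. As $k\to\infty$ after $N\to\infty$, the same model attains the threshold $s^2\sim4\ln k/k$ for nearly perfect recovery, which no estimator can improve.

**Index Terms:** sparse spectral clustering, weakly convex function, Grassmann manifold, stochastic block model, lower bound

## 1. Introduction

Spectral clustering [3] embeds a graph by the bottom eigenvectors of its normalized Laplacian $L=I-D^{-1/2}WD^{-1/2}$, where $W$ and $D$ are the affinity and degree matrices. Sparse spectral clustering (SSC) adds a sparsity penalty on the projector onto the embedding. Write
$$\mathrm{Gr}(k,N)=\{UU^{\mathsf T}\mid U\in\mathbb R^{N\times k},\ U^{\mathsf T}U=I\}.$$
The SSC models considered here have the following form.

**Problem 1.1.**
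$$\underset{P\in\mathrm{Gr}(k,N)}{\text{Minimize}}\quad\langle L,P\rangle+r(P),$$
where $r$ is a *$(\lambda,\eta)$-penalty* with $\lambda,\eta\ge0$, i.e., a continuous function satisfying
$$\lambda\|Z\|_1-\tfrac\eta2\|Z\|_F^2\le r(Z)\le\lambda\|Z\|_1. \tag{1}$$

Condition (1) holds for $r(Z)=\sum_{i,j}\phi(|Z_{ij}|)$ whenever $\phi$ is concave and $\eta$-weakly convex on $[0,\infty)$, with $\phi(0)=0$ and right derivative $\lambda$ at $0$. This covers the $\ell_1$-norm ($\eta=0$) and SCAD. It also covers MCP [7], for which $\eta=\lambda/\beta$ and
$$\phi(t)=\lambda\Big(t-\frac{t^2}{2\beta}+\frac{(t-\beta)_+^2}{2\beta}\Big). \tag{2}$$

Lu, Yan and Lin [4] solved a convex relaxation of the $\ell_1$ model, and Wang et al. [5] treated that model on the manifold. Kume and Yamada [1, 2] made weakly convex penalties usable through variable smoothing. In the experiments of [1], MCP scored best on all seven datasets after a grid search over $(\lambda,\beta)$. Their theory concerns stationary points and does not say how large this advantage can be. Liang and Zhai [6] analyze regularized Grassmann models under a condition tying the weight to an eigengap.

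We measure the possible advantage on the standard random model.

**Problem 1.2.** Fix $k\ge2$ and $s>0$. Let $N\to\infty$ through multiples of $k$, with $d/\ln N\to\infty$ and $d\le N/2$, and put
$$\sigma:=\sqrt{(1-d/N)/d}\asymp d^{-1/2}.$$
Draw $z\in\{1,\dots,k\}^N$ uniformly among *balanced* labelings, whose classes all have size $N/k$. Given $z$, join each pair $i\ne j$ independently with probability
$$\frac dN\Big(1+s\sigma\big(k\,\mathbb 1\{z_i=z_j\}-1\big)\Big).$$
Let $e:=\mathbf 1/\sqrt N$, let $\Pi=\Pi_z$ project onto the span of the class indicators, and put $\Pi_0:=\Pi-ee^{\mathsf T}$. From the adjacency matrix $W$, find $P\in\mathrm{Gr}(k,N)$ with large *overlap*
$$\mathrm{ov}(P):=\frac{\langle\Pi_0,P\rangle}{k-1}\in[0,1].$$

Spectral methods have their transition at the Kesten–Stigum threshold $s=1$ [8, 9, 10]. In several versions of this model, exhaustive search over partitions succeeds below that threshold when $k$ is large [11, 12, 13, 14]. To our knowledge, it was not known whether a sparsity penalty can do the same.

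In this paper, we answer this question for global minimizers of Problem 1.1.

- **Nearly convex penalties gain nothing on graphs of subpolynomial degree.** If $d=N^{o(1)}$, $s<1$ and $\eta=o(\sigma)$, the overlap vanishes for every $\lambda$ with $\lambda N\notin(1-\sqrt\sigma,1)$. Inside that window it is $O(1/k)$ (Theorem 3.2).
- **They gain at most a constant factor for all $d=o(N)$,** in the sense that $\eta=o(\sigma)$ forces overlap $O(s+k^{-1/2})$ (Theorem 3.4). This bound fails for $d\asymp N$ (Proposition 3.5).
- **MCP crosses the threshold.** With $\beta=k/N$ and $\sigma\ll\eta\le1/(2k)$, it does so for every $k\ge11$. As $k\to\infty$, it reaches the optimal threshold for nearly perfect recovery, including the constant (Theorem 4.2 and Proposition 4.3).

For large $k$ and $d=o(N)$, the advantage of MCP over the $\ell_1$-norm is therefore a factor of order at least $k/\ln k$ in the value of $s^2$ needed for a fixed positive overlap.

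**Notation.** $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$ are the operator (or Euclidean), Frobenius, nuclear and entrywise $\ell_1$ norms, and $t_\pm:=\max\{\pm t,0\}$. Random statements hold with probability tending to $1$. A term $o(1)$ tends to $0$ in norm and in probability, uniformly over the penalties and minimizers under consideration. In particular, the penalty may depend on $(W,z)$. In proofs, $O(\cdot)$ may depend on $k$ and $s$, whereas $C$ denotes absolute constants. Limits in $k$ are taken after $N\to\infty$.

## 2. Preliminary

We use the following two results. The other standard inequalities cited by name can be found in [17].

**Fact 2.1.**

(a) ([16, Sect. 4.3]) Let $Y$ be a symmetric $N\times N$ matrix with independent centered entries on and above the diagonal. Suppose $|Y_{ij}|\le\rho$ and $\max_i\sum_j\mathbb EY_{ij}^2\le v^2$. For $\varepsilon\in(0,1]$ and $t\ge0$,
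$$\mathbb P\big(\|Y\|\ge2(1+\varepsilon)v+t\big)\le N\exp\big(-\varepsilon t^2/(C\rho^2)\big).$$

(b) (Talagrand; see [17]) Consider a convex $K$-Lipschitz function of independent variables, each ranging in an interval of length $\rho$. It deviates from its median by more than $t$ with probability at most $4\exp(-t^2/(4K^2\rho^2))$.

The next lemma is the usual analysis of a finite-rank perturbation [10], adapted to the normalized Laplacian.

**Lemma 2.2.** One can couple $W$ with the adjacency matrix $W^0$ of an Erdős–Rényi graph of edge probability $d/N$, independent of $z$, so that $X:=(W^0-\mathbb EW^0)/(d\sigma)$ has the following properties.

(a) $\|X\|\le2+o(1)$.

(b) $\Pi X\Pi=o(1)$. For fixed $\zeta>2$,
$$\Pi(\zeta I-X)^{-1}\Pi=m(\zeta)\Pi+o(1),\qquad m(\zeta):=\tfrac12\big(\zeta-\sqrt{\zeta^2-4}\big).$$
Moreover, $X+\Pi\preceq(2+o(1))I$.

(c) Define $H$ by $I-L=ee^{\mathsf T}+\sigma H$, and put $T:=I-\frac12ee^{\mathsf T}$. Then
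$$H=TXT+s\Pi_0+o(1).$$

*Proof.* Generate $W_{ij}$ and $W^0_{ij}$ from a common uniform variable. The off-diagonal entries of $X$ have variance $1/N$ and modulus at most $\sqrt{2/d}$, so Fact 2.1(a) gives (a).

For (b), condition on $z$ and let $v,w$ be normalized class indicators. Their entries are $O(N^{-1/2})$. Expand $v^{\mathsf T}X^jw$ over walks of length $j$. A walk contributes to the mean only if it uses each of its edges at least twice. A shape of walk with $p$ distinct edges and $p'\le p+1$ vertices contributes $O(N^{p'-p-1}d^{\,p-j/2})$. Only trees with each edge used exactly twice survive, and such walks are closed. The mean therefore tends to $\langle v,w\rangle$ times the $j$th moment of the semicircle law.

Vertex-disjoint walks are independent. Applying the same count to pairs of walks that meet shows that the variance is $O(1/N)$. The case $j=1$ gives the first claim. The Neumann series, together with (a), gives the second. Since $m(\zeta)<1$, the second claim implies $\Pi\preceq\zeta I-X$. Letting $\zeta\downarrow2$ gives the third.

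For (c), center $(W-W^0)/(d\sigma)$ conditionally on $z$. Its entries are $O(d^{-1/2})$, and the variances in each row sum to $O(\sigma)$. Its norm is thus $o(1)$ by Fact 2.1(a), and
$$W/d=ee^{\mathsf T}+\sigma\big(X+s\Pi_0+o(1)\big).$$
Chernoff's inequality gives $D/d=I+o(1)$. Also $(D/d)e=(W/d)e=e+\sigma Xe+o(\sigma)$, so that
$$(D/d)^{-1/2}e=e-\tfrac\sigma2Xe+o(\sigma).$$
Multiplying out and using $e^{\mathsf T}Xe=o(1)$ proves (c). ∎

For symmetric $Z$, put
$$a(Z):=e^{\mathsf T}Ze,\qquad b(Z):=\langle\Pi_0,Z\rangle,\qquad\nu(Z):=\frac2N\sum_{i,j}(Z_{ij})_-.$$
Then $\|Z\|_1=N(a(Z)+\nu(Z))$. Since $T(2I-\Pi)T=2I-\frac74ee^{\mathsf T}-\Pi_0$, Lemma 2.2 gives, for $P\in\mathrm{Gr}(k,N)$,
$$\langle H,P\rangle\le2k-\tfrac74a(P)-(1-s)b(P)+o(1). \tag{3}$$

If $a(P)=1-o(1)$, then $Pe=e+o(1)$. In this case $P$ equals $ee^{\mathsf T}+(I-ee^{\mathsf T})P(I-ee^{\mathsf T})$ up to an $o(1)$ error of bounded rank. Hence
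$$\langle H,P\rangle=\langle X,P\rangle+s\,b(P)+o(1)\le2(k-1)-(1-s)b(P)+o(1). \tag{4}$$
In particular, $\langle H,\Pi\rangle=s(k-1)+o(1)$.

Next we rescale the cost. With $\ell:=\lambda N$, define
$$\Delta(Z):=\ell\,\nu(Z)+(1-\ell)_+\big(1-a(Z)\big)+(\ell-1)_+a(Z),$$
$$J(Z):=\langle H,Z\rangle-\Delta(Z)/\sigma.$$
The function $\Delta$ is convex, invariant under permutations of the vertices, and nonnegative for $0\preceq Z\preceq I$. On $\mathrm{Gr}(k,N)$,
$$\langle L,P\rangle+\lambda\|P\|_1=k-(1-\ell)_+-\sigma J(P). \tag{5}$$
Because $\|P\|_F^2=k$, condition (1) shows that every minimizer $P$ of Problem 1.1 satisfies
$$J(P)\ge J(Q)-\frac{k\eta}{2\sigma}\qquad(Q\in\mathrm{Gr}(k,N)). \tag{6}$$

This disposes of large weights.

**Lemma 2.3.** If $\eta\le\sigma$ and $\ell>2$, every minimizer satisfies $\mathrm{ov}(P)=o(1)$.

*Proof.* Take a diagonal projector $Q$ in (6). Then
$$\frac{\ell\|P\|_1}{2N}\le\Delta(P)\le\frac{\ell k}N+O(\sigma).$$
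Thus $b(P)\le k\|P\|_1/N=o(1)$. ∎

## 3. Lower bounds for nearly convex penalties

A sparse graph contains small trees whose Rayleigh quotients are close to the edge of the noise spectrum. A nearly convex penalty charges almost nothing for them. The test vectors below are those of the Alon–Boppana bound in Friedman's form [18].

**Lemma 3.1.** Let $q\ge1$ be a fixed integer with $d^{q+1/2}=o(N)$, and put $\tau:=2\cos\frac\pi{q+2}$. There are entrywise nonnegative $Q_0,Q_1\in\mathrm{Gr}(k,N)$ such that
$$a(Q_0)=o(\sigma),\qquad\langle H,Q_0\rangle\ge k\tau-o(1),$$
$$a(Q_1)=1-o(\sigma),\qquad\langle H,Q_1\rangle\ge(k-1)\tau-o(1).$$

*Proof.* Fix $\varepsilon>0$ and put $d':=\lfloor(1-\varepsilon)d\rfloor$. We grow $k$ vertex-disjoint $d'$-ary trees of depth $q$ as subgraphs. To expand a vertex, reveal its edges to the unused vertices and select $d'$ neighbors. These edges have not been revealed before, and only $O(d^q)=o(N)$ vertices are ever used. By Chernoff's inequality, each expansion fails with probability $o(1/N)$, so all of them succeed.

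Let $(c_0,\dots,c_q)$ be the positive unit eigenvector of the path on $q+1$ vertices. Its eigenvalue is $\tau$. For each tree, let $w$ equal $c_j(d')^{-j/2}$ on level $j$ and vanish off the tree. Then $\|w\|=1$. Since edges outside the tree contribute nonnegative terms, $w^{\mathsf T}Ww\ge\tau\sqrt{d'}$.

All degrees are $(1+o(1))d$, and $\langle w,e\rangle^2=O(d^q/N)=o(\sigma)$. Letting $\varepsilon\downarrow0$ therefore gives $w^{\mathsf T}Hw\ge\tau-o(1)$.

Let $Q_0$ project onto these $k$ vectors. To obtain $Q_1$, replace one of them by the normalized indicator $e'$ of the vertices outside the trees. It satisfies $\langle e',e\rangle^2=1-o(\sigma)$ and $e'^{\mathsf T}He'=o(1)$. ∎

**Theorem 3.2.** Consider Problem 1.2 with $s<1$. Fix $\bar\eta\in[0,1]$ and an integer $q\ge1$ with $d^{q+1/2}=o(N)$. Simultaneously for all $(\lambda,\eta)$-penalties with $\eta\le\bar\eta\sigma$, every minimizer $P$ of Problem 1.1 satisfies
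$$\mathrm{ov}(P)\le\frac{k}{(k-1)(1-s)}\left(\frac{\pi^2}{(q+2)^2}+\frac{\bar\eta}2+\frac{\mathbb 1\{1-\sqrt\sigma<\lambda N<1\}}{4k}\right)+o(1).$$
In particular, $\mathrm{ov}(P)=o(1)$ if $d=N^{o(1)}$, $\eta=o(\sigma)$ and $\lambda N\notin(1-\sqrt\sigma,1)$.

*Proof.* By Lemma 2.3, we may assume $\ell\le2$. Write $a=a(P)$ and $b=b(P)$, and put
$$\kappa:=(1-\ell)/\sigma,\qquad\theta:=k(2-\tau+\bar\eta/2).$$
Then
$$J(Z)=\langle H,Z\rangle+\kappa a(Z)-\kappa_+-\ell\nu(Z)/\sigma.$$
Since $|\kappa|\le1/\sigma$, inserting $Q_0$ and $Q_1$ in (6) and using (3) gives
$$(1-s)b\le\theta+(\kappa-\tfrac74)a+o(1), \tag{7}$$
$$(1-s)b\le\theta+(\kappa-\tfrac74)a+2-\kappa+o(1). \tag{8}$$

Averaging (7) and (8) with weights $1-a$ and $a$ gives $(1-s)b\le\theta+\frac14+o(1)$ for every $\ell\le2$.

If $\ell\ge1$, then $\kappa\le0$, and (7) gives $(1-s)b\le\theta+o(1)$.

If $\ell\le1-\sqrt\sigma$, then $\kappa\ge\sigma^{-1/2}$, and (8) forces $a=1-o(1)$. We may then use (4). Together with $J(P)\le\langle H,P\rangle$ and (6) for $Q_1$, it again gives $(1-s)b\le\theta+o(1)$.

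The stated bound follows from $2-\tau\le\pi^2/(q+2)^2$. For the last assertion, take $q$ arbitrarily large and $\bar\eta$ arbitrarily small. ∎

**Remark 3.3 (Role of the assumptions in Theorem 3.2).**

(a) The threshold $s=1$ is exact. Let $s>1$, $r=0$ and $\zeta=s+1/s$, so that $m(\zeta)=1/s$. For a unit vector $v$ in the range of $\Pi_0$, put $y=(\zeta I-X)^{-1}v$. Lemma 2.2(b) gives $(X+s\Pi_0)y=\zeta y+o(1)$ and $\langle y,e\rangle=o(1)$. The projector $Q$ onto the span of $e$ and these vectors has $J(Q)=(k-1)\zeta+o(1)$. Now (6) forces $a(P)=1-o(1)$, and (4) yields $\mathrm{ov}(P)\ge1-1/s-o(1)$.

(b) The modulus $\eta$ is meaningful only within the class (1). Adding $\frac\eta2\|P\|_F^2$, which is constant on $\mathrm{Gr}(k,N)$, makes any $\eta$-weakly convex penalty convex but can destroy the upper bound in (1).

When $d$ is a large power of $N$, deep trees no longer fit in the graph. A different argument still gives an obstruction.

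**Theorem 3.4.** Consider Problem 1.2 with $d=o(N)$ and $s\le1$, and fix $\bar\eta\in[0,1]$. Simultaneously for all $(\lambda,\eta)$-penalties with $\eta\le\bar\eta\sigma$, every minimizer $P$ of Problem 1.1 satisfies
$$\mathrm{ov}(P)\le C\big(s+k^{-1/2}+\sqrt{\bar\eta}\big)+o(1).$$

The proof is in the Appendix. The assumption $d=o(N)$ cannot be removed, as the next result shows with $s=k^{-1/5}$ and $k$ large.

**Proposition 3.5.** Consider Problem 1.2 with $d\ge\delta N$ for a fixed $\delta>0$. For $r=\|\cdot\|_1/(2N)$, every minimizer satisfies
$$\mathrm{ov}(P)\ge1-\frac C{s\sqrt\delta}\Big(\frac{\ln k}k\Big)^{1/4}-o(1).$$

*Proof.* Taking $Q=\Pi$ in (6) gives $\Delta(P)=O(\sigma)$ and $\langle H,P\rangle\ge\langle H,\Pi\rangle$. Thus $a(P)=1-o(1)$ and $\|P\|_1\le2N$. By (4),
$$s(k-1)\big(1-\mathrm{ov}(P)\big)\le\Xi+o(1),\qquad\Xi:=\sup_U\langle X,UU^{\mathsf T}\rangle,$$
where $U$ ranges over matrices with $U^{\mathsf T}U=I$ and $\|UU^{\mathsf T}\|_1\le2N$. Fact 2.1(b) gives $\Xi=\mathbb E\Xi+o(1)$.

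Let $G$ be a standard Gaussian $N\times k$ matrix. We have $\|UU^{\mathsf T}-U'U'^{\mathsf T}\|_F\le2\|U-U'\|_F$. Symmetrization, the contraction principle and the Sudakov–Fernique inequality therefore yield
$$\mathbb E\Xi\le Cd^{-1/2}\,\mathbb E\sup_U\langle G,U\rangle.$$

Let $R$ retain the entries of $GG^{\mathsf T}$ whose modulus exceeds $t:=C\sqrt{k\ln k}$. For $C$ large, Bernstein's inequality gives $\mathbb ER_{ij}^2\le1$ when $i\ne j$. Hence $\mathbb E\|R\|_F\le2N$ for large $N$. Finally,
$$\langle G,U\rangle^2\le k\langle GG^{\mathsf T},UU^{\mathsf T}\rangle\le k\big(2Nt+\sqrt k\,\|R\|_F\big).$$
It follows that $\mathbb E\Xi\le C\delta^{-1/2}k^{3/4}(\ln k)^{1/4}$. ∎

## 4. Application to sparse spectral clustering with MCP

### 4.1. Rigidity of the MCP model

Nonnegative projectors that fix $\mathbf 1$ correspond to partitions [19]. The $\ell_1$-norm encourages nonnegativity, but it tolerates large entries on a few rows. With $\beta=k/N$, the last term of (2) penalizes exactly such entries. Put
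$$\omega(P):=\sum_{i,j}\big(|P_{ij}|-k/N\big)_+^2.$$

**Lemma 4.1.** Fix $k$. Consider a deterministic sequence $P=UU^{\mathsf T}\in\mathrm{Gr}(k,N)$, with $k$ dividing $N$, along which
$$1-a(P)+\nu(P)+\omega(P)\to0.$$
Then there are balanced labelings $\hat z$ and orthonormal bases $(v_c)$ of $\mathbb R^k$ such that the rows $u_i$ of $U$ satisfy
$$\sum_i\big\|u_i-\sqrt{k/N}\,v_{\hat z_i}\big\|^2\to0.$$
In particular, $\|P-\Pi_{\hat z}\|_F\to0$.

*Proof.* Let $\beta=k/N$, and let $\bar P$ be $P$ clipped entrywise to $[0,\beta]$. Since $t^2\le2(|t|-\beta)_+^2+2\beta|t|$,
$$\|P-\bar P\|_F^2\le2\omega(P)+k\nu(P)\to0.$$
Consequently $a(\bar P)\to1$, and
$$\sum_{i,j}\bar P_{ij}(\beta-\bar P_{ij})=k\,a(\bar P)-\|\bar P\|_F^2\to0.$$
It follows that $\sum_{i,j}\operatorname{dist}(P_{ij},\{0,\beta\})^2\to0$.

Let $\mu_N$ be the empirical law of the vectors $\sqrt{N/k}\,u_i$. Its second moment matrix is $I/k$, so the sequence is tight. Take a subsequence converging weakly to some $\mu$. Then $\int uu^{\mathsf T}d\mu\preceq I/k$, and $\langle u,u'\rangle\in\{0,1\}$ almost surely under $\mu\otimes\mu$.

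By continuity, the last property holds for all $u,u'$ in the support, including $u=u'$. The nonzero support points are therefore orthonormal, and their masses satisfy $p_c\le1/k$. Integrating the inner product clipped to $[0,1]$ gives
$$\sum_cp_c^2=\lim a(\bar P)/k=1/k.$$
Thus $\mu$ is uniform on an orthonormal basis.

The second moments of $\mu_N$ and $\mu$ now agree, so the convergence holds in quadratic Wasserstein distance. Both measures are empirical laws of $N$ points, because $k$ divides $N$. An optimal coupling can therefore be chosen as a matching, which defines $\hat z$. Every subsequence has a further subsequence of this kind, which proves the lemma. ∎

### 4.2. Recovery threshold and its optimality

Put
$$s_k:=2\sqrt{\frac{\ln k}k},\qquad\varepsilon_k:=\frac{3+2\ln\ln k}{\ln k}.$$

**Theorem 4.2.** Consider Problem 1.2. Let $r$ be MCP with
$$\beta=k/N,\qquad\lambda N\le\tfrac12,\qquad\lambda N/\sigma\to\infty,$$
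so that $\eta=\lambda N/k$. Every minimizer $P$ of Problem 1.1 satisfies $\|P-\Pi_{\hat z}\|_F=o(1)$ for some balanced labeling $\hat z$, and the following hold.

(a) For every $k\ge2$,
$$\mathrm{ov}(P)\ge1-\frac2s\sqrt{\frac{\ln k}{k-1}}-o(1).$$

(b) If $k\ge3$ and $s>s_k$, then
$$\mathrm{ov}(P)\ge1-\frac k{k-1}\cdot\frac{s_k}{s-s_k}\,\varepsilon_k-o(1).$$

*Proof.* By (2) and (5), the cost equals
$$\Delta(P)+\tfrac\eta2\omega(P)-\sigma\langle H,P\rangle$$
up to a constant. Since $\Delta(\Pi)=\omega(\Pi)=0$,
$$0\le\Delta(P)+\tfrac\eta2\omega(P)\le\sigma\langle H,P-\Pi\rangle=O(\sigma).$$
The coefficients of $1-a(P)$, $\nu(P)$ and $\omega(P)$ are all at least $\ell/(2k)\gg\sigma$. Lemma 4.1 thus provides $\hat z$. With $x:=\mathrm{ov}(\Pi_{\hat z})=\mathrm{ov}(P)+o(1)$, the last display and (4) give
$$s(k-1)(1-x)\le\langle X,\Pi_{\hat z}\rangle+o(1). \tag{9}$$

Condition on $z$. Let $Z$ be a fixed symmetric matrix with entries $O(1/N)$ and $\|Z\|_F\le v$. Then $\langle X,Z\rangle$ has variance at most $2v^2/N$, and Bernstein's inequality gives
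$$\mathbb P(\langle X,Z\rangle>t)\le\exp\Big(-\frac{Nt^2}{4v^2+O(t/\sqrt d)}\Big).$$
Hence, for any family of at most $\exp(hN)$ such matrices with $h,v=O(1)$, and any fixed $\varepsilon>0$,
$$\max_Z\langle X,Z\rangle\le2v\sqrt h+\varepsilon, \tag{10}$$
except with probability exponentially small in $N$.

(a) Apply (10) to all matrices $\Pi_{\hat z}-ee^{\mathsf T}$, with $v^2=k-1$ and $h=\ln k$, and use (9).

(b) We bound each estimated class separately. Let $w$ be the normalized indicator of a set of size $n=N/k$. Let $p_c$ be the fraction of this set lying in true class $c$, and put
$$y:=\|\Pi w\|^2=\sum_cp_c^2,\qquad\mathcal H:=-\sum_cp_c\ln p_c.$$
The number of sets with this profile is $\prod_c\binom n{p_cn}\le\exp(n(1+\mathcal H))$, and there are polynomially many profiles. Also
$$\|ww^{\mathsf T}-\Pi ww^{\mathsf T}\Pi\|_F^2=1-y^2.$$
Since $\Pi X\Pi=o(1)$, (10) gives, uniformly over all sets of size $n$,
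$$w^{\mathsf T}Xw\le2\sqrt{(1-y^2)(1+\mathcal H)/k}+o(1).$$

Let $p$ be the total mass of those $p_c$ that exceed $(\ln k)^{-2}$. Then $y\le p^2+(\ln k)^{-2}$, so $p\ge\sqrt y-1/\ln k$. Splitting the entropy in the same way gives $\mathcal H\le2\ln\ln k+(1-p)\ln k+1$. Thus
$$1+\mathcal H\le(1-\sqrt y+\varepsilon_k)\ln k.$$
Using $(1-y^2)(1-\sqrt y)\le(1-y)^2$ and $1-y^2\le2(1-y)$, we obtain
$$w^{\mathsf T}Xw\le s_k(1-y+\varepsilon_k)+o(1).$$

Over the $k$ classes of $\hat z$, the quantities $1-y$ sum to $(k-1)(1-x)$. Now (9) gives $(s-s_k)(k-1)(1-x)\le ks_k\varepsilon_k+o(1)$. ∎

The choice $(\lambda,\beta)=(1/(2N),k/N)$ satisfies the assumptions and requires no knowledge of $s$ or $d$. Since $4\ln k<k-1$ for $k\ge11$, part (a) gives positive overlap for some $s<1$. The ratio $\eta/\sigma$ may diverge arbitrarily slowly, so the scale $\sigma$ in Theorem 3.2 is sharp.

By part (b), the overlap tends to $1$ as $k\to\infty$ whenever $s\ge(1+\varepsilon)s_k$ for a fixed $\varepsilon>0$. A standard Fano argument shows that no method achieves this for $s\le(1-\varepsilon)s_k$.

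**Proposition 4.3.** In Problem 1.2, every estimator $P=P(W)\in\mathrm{Gr}(k,N)$ satisfies
$$\limsup_{N\to\infty}\mathbb E\,\mathrm{ov}(P)\le1-\frac14\Big(1-\frac{s^2}{s_k^2}\Big)+\frac1{\ln k}.$$

*Proof.* The mutual information between $z$ and $W$ is at most the mean Kullback–Leibler divergence of the law of $W$ given $z$ from the law of $W^0$. This divergence equals
$$(1+o(1))\sum_{i<j}\frac{s^2\,\mathbb E(k\mathbb 1\{z_i=z_j\}-1)^2}{2N}=(1+o(1))\frac{Ns^2(k-1)}4.$$

Write $P=UU^{\mathsf T}$ with $U$ a function of $W$, and let $V$ have the normalized class indicators as columns. Over orthogonal matrices $\Omega$,
$$\min_\Omega\|U\Omega-V\|_F^2=2k-2\|V^{\mathsf T}U\|_*\le2k\big(1-\mathrm{ov}(P)\big)+2.$$
Reveal the best $\Omega$ from a fixed finite $\varepsilon$-net, which supplies only $O(1)$ additional information. Label each row of $U\Omega$ by its largest coordinate. A wrong label costs at least $k/(2N)$ in squared error. The fraction of wrong labels is therefore at most
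$$4\big(1-\mathrm{ov}(P)\big)+4/k+O(\varepsilon).$$

The entropy of $z$ is $N\ln k-o(N)$. Fano's inequality, applied to each coordinate, shows that the mean fraction of wrong labels is at least
$$1-s^2/s_k^2-\ln2/\ln k-o(1).$$
Combine the two bounds and let $\varepsilon\downarrow0$. ∎

**Remark 4.4 (Comparisons with earlier work, and scope).**

(a) Theorem 4.2 also covers the clustering output used in [1]. By Lemma 4.1, the normalized rows of $U$ have optimal $k$-means cost $o(N)$. Any constant-factor $k$-means solution must have a center near each $v_c$, so it agrees with $\hat z$, up to relabeling, outside $o(N)$ vertices. Its adjusted Rand index, one of the scores reported in [1], is $\mathrm{ov}(P)+o(1)$.

(b) The thresholds for exhaustive search are not new. The union bound in Theorem 4.2(a) parallels [12, 14], and the large-$k$ constant agrees with the prediction of [15] for the Gaussian model. The new conclusions are that the MCP model of [1] attains these values, and that nearly convex penalties cannot do so on sparse graphs when $k$ is large.

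(c) All results concern global minimizers, whereas the algorithm of [1] seeks stationary points. For fixed $k$, polynomial-time recovery below $s=1$ is conjectured to be impossible [8, 15]. Under that conjecture, Theorem 4.2 rules out a polynomial-time global solver for this MCP model on Problem 1.2 when $4\ln k/(k-1)<s^2<1$.

(d) The lower bounds concern the overlap of the embedding, and do not cover arbitrary further processing of it. We do not determine the exact $\ell_1$ threshold for polynomially growing degree. We also do not know whether the window in Theorem 3.2 is a real exception.

## Appendix: Proof of Theorem 3.4

About $N/d$ vertices, taken as centers of stars, induce an accidental labeling of the graph. The noise on the remaining vertices is independent of both this labeling and the true one. We rearrange an embedding aligned with the true labeling so that it aligns with the stars. Moving some mass to the centers then lowers the cost.

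By Lemma 2.3, assume $\ell\le2$. For each of the finitely many pairs $(W,z)$, select an admissible penalty and a minimizer $P=UU^{\mathsf T}$ whose overlap is within $1/N$ of the supremum. It suffices to bound $b:=b(P)$ for this selection.

There is a projector $Q$ with $\Delta(Q)\le k/N$. For $\ell\ge1$, take a diagonal one. For $\ell<1$, take the projector of any partition into $k$ classes. Since $\|H\|\le3+o(1)$, (6) gives
$$\Delta(P)\le7k\sigma. \tag{11}$$
We also note that $\Delta(Z)=\ell\|Z\|_1/N-a(Z)+(1-\ell)_+$ is $(3/N)$-Lipschitz for $\|\cdot\|_1$.

**Step 1: two fields with the same law.** Independently of everything else, choose a uniformly random set $S$ of size $M:=k\lceil N/(kd)\rceil$. Split it into equal parts $S_1,\dots,S_k$. Since $d=o(N)$, we have $M\sim N/d$ and $\sqrt{M/N}\sim\sigma$.

Let $U_0$ be $U$ with its rows in $S$ set to zero. Then $\mathbb E\|U-U_0\|_F^2=kM/N\to0$. By Cauchy–Schwarz,
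$$\|P-U_0U_0^{\mathsf T}\|_1\le2\sqrt{MN}\,\|U-U_0\|_F=o(\sigma N). \tag{12}$$

Let $A\in\mathbb R^{N\times k}$ have the normalized indicators of $S_1,\dots,S_k$ as columns. Let $Y$ be $XA$ with its rows in $S$ set to zero. For $i\notin S$,
$$Y_{ic}=(1+o(1))\sqrt{k/N}\,(n_{ic}-\mathbb En_{ic}),$$
where $n_{ic}$ counts the neighbors of $i$ in $S_c$ in the graph $W^0$. These counts are independent binomial variables, converging in law and in moments to $\mathrm{Poisson}(1/k)$.

Attach a label $\xi$ to a row $(n_1,\dots,n_k)$ by choosing $c$ with probability proportional to $n_c$, or uniformly if the row is zero. By symmetry, $\xi$ is uniform, and for some number $\gamma_N$,
$$\mathbb E[n_c-\mathbb En_c\mid\xi]=\gamma_N\big(\mathbb 1\{\xi=c\}-1/k\big).$$
In the Poisson limit, given a total count $n\ge1$, the mean of $n_\xi$ is $1+(n-1)/k$. It follows that $\gamma_N\to1-\exp(-1)>\frac12$.

Using fresh randomness, couple $z$ with an i.i.d. uniform labeling $\tilde z$ that differs from it in $o(N)$ places. Such a coupling is obtained by rebalancing an i.i.d. labeling symmetrically. For each $i\notin S$, independently draw a new row of counts conditionally on $\xi=\tilde z_i$. Form $\tilde Y$ from these counts in the same way as $Y$. Given $S$, the matrix $\tilde Y$ has the law of $Y$ and is independent of $W^0$.

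Let $V_0$ have entries $\sqrt{k/N}\,(\mathbb 1\{z_i=c\}-1/k)$, so that $V_0V_0^{\mathsf T}=\Pi_0$. Conditionally on $(W,z,\tilde z,S)$, the entries of $\tilde Y^{\mathsf T}U_0$ have variance $O(1/N)$. Hence
$$\tilde Y^{\mathsf T}U_0=\gamma_NV_0^{\mathsf T}U+o(1).$$
The singular values of $V_0^{\mathsf T}U$ are at most $1$, and their squares sum to $b$. Therefore
$$\|\tilde Y^{\mathsf T}U_0\|_*\ge b/2-o(1). \tag{13}$$

**Step 2: rearrangement.** We show that a permutation of the rows of $U_0$ outside $S$ gives a matrix $U_1$ with
$$\langle TXT,U_1U_1^{\mathsf T}\rangle\ge\langle TXT,P\rangle-o(1),\qquad\|Y^{\mathsf T}U_1\|_*\ge b/2-o(1). \tag{14}$$

Let $\bar X$ be $X$ with its rows and columns in $S$ set to zero, and put $B:=T\bar XT$. The restriction of $e$ to $S$ has norm $o(1)$. Thus the quadratic forms of $B$ and $TXT$ differ by $o(1)$ on unit vectors vanishing on $S$.

Condition on $(S,\bar X)$, with $\|\bar X\|\le3$. The matrices $Y$ and $\tilde Y$ still have a common law with independent entries. Truncating the counts at $\ln N$ changes neither matrix with probability tending to $1$. We may therefore assume that their entries are $O(\ln N/\sqrt N)$.

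Fix $\varepsilon\in(0,1)$. Consider all $N\times k$ matrices that vanish on $S$, have Frobenius norm at most $\sqrt k$, and have entries in $\varepsilon(Nk)^{-1/2}\mathbb Z$. Rounding $U_0$ toward zero gives such a matrix within Frobenius distance $\varepsilon$.

We count their orbits under permutations of the rows outside $S$. In grid units, the squared row norms sum to $O(N)$. With $R=N^{1/(k+2)}$, there are $O(R^k)$ possible rows of norm at most $R$. Each matrix has at most $O(N/R^2)=O(R^k)$ longer rows. It thus has $O(R^k)$ distinct rows, and the number of orbits is at most
$$\exp\big(O(N^{k/(k+2)}\ln N)\big).$$

For an orbit $\mathcal O$ and a level $h\in\varepsilon\mathbb Z\cap[-4k,4k]$, define
$$F_{\mathcal O,h}(Y):=\max\big\{\|Y^{\mathsf T}U'\|_*\ \big|\ U'\in\mathcal O,\ \langle B,U'U'^{\mathsf T}\rangle\ge h\big\},$$
whenever this set is nonempty. The function is convex and $\sqrt k$-Lipschitz. By Fact 2.1(b), it deviates from its median by more than $\varepsilon$ with probability at most $4\exp(-cN/\ln^2N)$, for some $c=c(k,\varepsilon)>0$.

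A union bound gives
$$|F_{\mathcal O,h}(Y)-F_{\mathcal O,h}(\tilde Y)|\le2\varepsilon$$
simultaneously for all $(\mathcal O,h)$. Apply this to the orbit of the rounded $U_0$ and to the largest level not exceeding its quadratic value. Then apply the maximizing permutation to $U_0$ itself. In view of (13), we obtain (14) up to $O(\varepsilon)$. Letting $\varepsilon\downarrow0$ proves the claim.

Put $Z:=U_1U_1^{\mathsf T}$, and note that $0\preceq Z\preceq I$. By (12) and permutation invariance,
$$\Delta(Z)\le\Delta(P)+o(\sigma). \tag{15}$$

**Step 3: a direction that is not shrunk.** We claim that some orthogonal projector $E$ on $\mathbb R^k$, of rank at most $1$, satisfies
$$\Delta(U_1EU_1^{\mathsf T})\le3\Delta(Z). \tag{16}$$
Write $a=a(Z)$ and $\nu=\nu(Z)$.

If $a=0$, or if $\ell\ge\frac12$ and $a\le\nu$, take $E=0$. In these cases $\Delta(0)=(1-\ell)_+\le\Delta(Z)$.

Otherwise, let $E$ project onto $U_1^{\mathsf T}e$. With $v:=Z\mathbf 1$,
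$$Z':=U_1EU_1^{\mathsf T}=\frac{vv^{\mathsf T}}{Na},\qquad a(Z')=a.$$
If $\ell<\frac12$, then $\|Z'\|_1\le N\|Z'\|_F\le N$. Hence $\nu(Z')\le1-a$, and $\Delta(Z')\le1-a\le2\Delta(Z)$.

In the remaining case, $\nu<a$. Here
$$\|v_-\|_1\le N\nu/2,\qquad\|v_+\|_1=Na+\|v_-\|_1\le3Na/2.$$
Thus $\nu(Z')=4\|v_+\|_1\|v_-\|_1/(N^2a)\le3\nu$, and (16) follows.

**Step 4: moving mass to the centers.** For $t\in[0,\frac12]$ and an orthogonal $k\times k$ matrix $\Omega$, put
$$K:=E+\sqrt{1-t^2}\,(I-E),\qquad\Sigma:=(I-KU_1^{\mathsf T}U_1K)^{1/2},$$
$$U_2:=U_1K+A\Omega\Sigma,\qquad P_2:=U_2U_2^{\mathsf T}.$$
The two summands of $U_2$ are supported on disjoint sets of rows, so $U_2^{\mathsf T}U_2=I$. Also $\Sigma=t(I-E)+o(1)$.

Outside the rows and columns in $S$, the matrix $P_2$ equals $(1-t^2)Z+t^2U_1EU_1^{\mathsf T}$. Its remaining entries have total modulus at most $2\sqrt{MN}\,\|\Sigma\|_F$. By convexity of $\Delta$, together with (11), (15) and (16),
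$$\frac{\Delta(P_2)-\Delta(P)}\sigma\le14kt^2+6t\sqrt k+o(1). \tag{17}$$

We have $A^{\mathsf T}e=o(1)$, and the entries of $A^{\mathsf T}Xe$ are centered with variance $O(1/N)$. Hence
$$A^{\mathsf T}TXTU_1=Y^{\mathsf T}U_1+o(1).$$
Choose $\Omega$ to maximize the cross term in $\langle TXT,P_2\rangle$. That term becomes
$$2t\sqrt{1-t^2}\,\|Y^{\mathsf T}U_1(I-E)\|_*+o(1)\ge t(b/2-2)-o(1),$$
where we used (14) and $\|Y^{\mathsf T}U_1E\|_*\le\|X\|$.

By (14), the term involving only $U_1K$ is at least $\langle TXT,P\rangle-2kt^2-o(1)$. The term involving only $A\Omega\Sigma$ is at least $-2kt^2-o(1)$. Finally, replacing $P$ by $P_2$ loses at most $sb$ in the signal term. Combining these estimates with (17) and (6) yields
$$\frac{k\bar\eta}2\ge J(P_2)-J(P)\ge-sb+t\Big(\frac b2-2-6\sqrt k\Big)-18kt^2-o(1).$$

Set $x:=b/k\in[0,1]$ and $t:=x/72$. Then
$$\frac{x^2}{288}\le sx+\frac x{9\sqrt k}+\frac{\bar\eta}2+o(1).$$
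Thus $x\le288s+32k^{-1/2}+12\sqrt{\bar\eta}+o(1)$. Since $\mathrm{ov}(P)\le2x$, the theorem follows. ∎
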